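# Logistic regression with missing data beyond spread coefficients: Imputation, rigidity, and non-universality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Verchand and Montanari found that ridge-regularized logistic regression after single imputation predicts almost optimally when the covariates are i.i.d., entries are missing completely at random, and the coefficients are spread over many coordinates. We determine how badly this conclusion can fail without the last assumption, when the signal may be strong. Our covariates are i.i.d., symmetric and sub-Gaussian, so the optimal classifier is linear in the imputed data.

For every missing rate $\eta\in(0,1/2]$, we construct a covariate law and coefficients for which the optimal test error is at most $4\eta$, while single imputation has error arbitrarily close to $1/2$. This holds at every regularization strength and for all large $n/p$. We then fix the covariate law and let $\eta\to0$. If the law has a nonzero atom, the worst-case excess error is at least $\eta^{O(1/\log\log(1/\eta))}$, so it exceeds every power of $\eta$. For lattice laws, such as the Rademacher law, we prove an upper bound of the same form when $n/p\ge1/\eta$. Laws with a bounded density have a polynomial rate, whereas for some four-point laws the rate is arbitrarily slow.

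## 1 Introduction

The simplest way to fit a classifier to incomplete data is to replace each missing entry by its mean and proceed as usual. Verchand and Montanari (2024) gave striking support to this practice. They derived the exact asymptotic error of ridge-regularized logistic regression after imputation, and proved that it is universal over sub-Gaussian designs with independent entries. With optimal tuning, this error was numerically within about $10^{-5}$ of a conjectured Bayes error.

Their theory assumes that no coefficient carries a substantial part of the signal. They point out that their formulas can change without this assumption. It remains possible that the method itself stays nearly optimal, at least when few entries are missing and samples are plentiful. With symmetric covariates there is good reason to hope so, because mean imputation followed by a linear classifier incurs no approximation error. We show that this hope is false, and we identify the size of the failure.

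### 1.1 Problem set-up

The pairs $(x_i,y_i)\in\mathbb R^p\times\{\pm1\}$, $i\le n$, are independent copies of $(x,y)$. The coordinates of $x$ are i.i.d. with law $P$, and
$$\mathbb P(y=1\mid x)=\rho'(\langle x,\theta_0\rangle),\qquad \rho(t)=\log(1+e^t).$$
The following assumption is in force throughout.

**Assumption 1.** The law $P$ is symmetric, and for some $K$ we have $\|x_1\|_{\psi_2}\le K$ and $\mathbb Ex_1^2\ge1/K$.

Multiplying the covariates by a constant only reparametrizes the coefficients and the penalty, so we rescale $P$ when convenient. Verchand and Montanari divide the covariates by $\sqrt p$ and multiply the coefficients by $\sqrt p$. In our units, their spread assumption is $\|\theta_0\|_\infty\lesssim n^{-1/3-\tau}$ for some $\tau>0$.

**Missingness and imputation.** Each entry is missing with probability $\eta=1-\alpha\le1/2$, independently of everything else. Write $x^{\rm obs}$ for what is observed and $z$ for the completed vector. *Single imputation* fills each missing entry with $0$. *Prior imputation* fills it with an independent draw from $P$. For $\lambda>0$, the estimator is
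$$\widehat\theta(\lambda)=\arg\min_{\theta\in\mathbb R^p}\Big\{L_n(\theta)+\frac\lambda2\|\theta\|_2^2\Big\},\qquad L_n(\theta)=\frac1n\sum_{i=1}^n\ell(y_i\langle z_i,\theta\rangle).\tag{1}$$
The loss is logistic, $\ell(t)=\rho(-t)$, unless stated otherwise.

**Test error.** Test points undergo the same missingness and imputation. Set $\operatorname{sgn}0=0$, which amounts to breaking ties by a coin toss, and let $\mu=\mathbb E[y\mid x^{\rm obs}]$. The test error and the *oracle error* are
$$\operatorname{Err}(\theta)=\tfrac12-\tfrac12\mathbb E[y\operatorname{sgn}\langle z,\theta\rangle],\qquad \operatorname{Err}_\star=\tfrac12-\tfrac12\mathbb E|\mu|.$$
The oracle error is the least error of any rule based on $x^{\rm obs}$. The excess error is
$$\mathcal E(\theta)=\operatorname{Err}(\theta)-\operatorname{Err}_\star=\tfrac12\mathbb E\big[|\mu|-\mu\operatorname{sgn}\langle z,\theta\rangle\big].\tag{2}$$

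The missing part of $\langle x,\theta_0\rangle$ is symmetric given $x^{\rm obs}$. Under single imputation, $\mu$ therefore has the sign of $\langle z,\theta_0\rangle$, and $\mathcal E(\theta_0)=0$. By the Vapnik–Chervonenkis bound (Vershynin, 2018, Chapter 8), a minimizer $\widetilde\theta$ of the training misclassification rate satisfies
$$\sup_{\theta_0}\mathbb E\,\mathcal E(\widetilde\theta)\le C\sqrt{p/n}\qquad\text{for every }\eta.\tag{3}$$
Thus the oracle error is a fair benchmark when $n/p$ is large.

### 1.2 A motivating example

Let $P$ be uniform on $\{\pm1,\pm(1+\xi)\}$ with $\xi$ small. Let $\theta_0$ be a large multiple of $(1,1,\xi/2,0,\dots,0)$. With constant probability $x_1+x_2=0$, and then $x_3$ decides the label. With constant probability $x_1+x_2=\pm\xi$, and then $x_3$ must be overruled. An accurate linear classifier must therefore satisfy
$$0<\theta_3\le\xi\|\theta\|_\infty.$$

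With complete data, logistic regression can meet this requirement by making $\theta_1$ and $\theta_2$ very large. Missingness rules this out. Deleting $x_1$ from a sample with $x_1+x_2=0$ can produce a confident mistake, and the cost of these mistakes keeps $\|\theta\|_\infty$ below order $1/\eta$. On the other hand, $x_3$ is correlated with the label, so the logistic loss will not make $\theta_3$ small. The ridge penalty does not help, since it shrinks the large coordinates too. Once $\xi\ll\eta$, the estimator must misclassify a constant fraction of the test points. Proposition 1 makes this rigorous.

### 1.3 Contributions and paper outline

**Complete failure at any missing rate.** For each $\eta\in(0,1/2]$, we give a four-point law and coefficients for which optimally tuned single imputation is essentially random guessing when $n/p$ is large. The oracle error is at most $4\eta$, and the same estimator succeeds on complete data (Theorem 1).

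**The worst-case rate for lattice covariates.** Fix a lattice law, and let $n/p\to\delta\ge1/\eta$. The worst-case excess error under optimal tuning is then $\eta^{\Theta(1/\log\log(1/\eta))}$ as $\eta\to0$, for both imputation methods. The lower bound needs only a nonzero atom, and it extends to smooth convex Lipschitz losses (Theorems 2 and 3).

**Non-universality.** A bounded density gives a polynomial rate. Among four-point laws, the rate depends on the arithmetic of the atoms and can be arbitrarily slow (Theorem 3 and Proposition 1).

Our hard coefficient vectors have finitely many nonzero entries, which stay fixed as $n$ and $p$ grow. Their norm grows as $\eta\to0$. They violate the spread assumption, so there is no conflict with the universality theorem of Verchand and Montanari.

Section 2 states the results and Section 3 proves them. Section 4 discusses their limits. The appendices prove three auxiliary lemmas.

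### 1.4 Related work

**Missing data.** Mean imputation has strong guarantees in the linear model (Chandrasekher et al., 2020; Ayme et al., 2023). Missingness does not preserve the logistic model (Reyero Lobo et al., 2024). Ray Choudhury et al. (2026) note that zero imputation generally targets the wrong parameter, and they develop a minimax estimator for unknown covariate laws. A wrong parameter may still classify well, so these results do not quantify the loss in test error.

**Convex losses under noise.** Label noise can defeat convex loss minimization (Long and Servedio, 2010). Helmbold and Long (2015) give examples in which dropout, a close relative of zero imputation, harms logistic regression. Those constructions are free to choose the joint law of the covariates. Theorem 1 shares their use of points with large loss, but works with i.i.d. coordinates and a correctly specified complete-data model.

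Under anti-concentration, Frei et al. (2021) bound the agnostic error of logistic regression by a power of the optimal error, and Ji et al. (2022) show that the square root is tight. Theorem 3(b) is a result of this kind, which we include for comparison.

**Threshold functions.** Theorem 2 builds on the large-weight threshold functions of Håstad (1994). De et al. (2014) used these functions to show that degree-one Fourier coefficients (Chow parameters) do not determine a halfspace with polynomial stability. That statement concerns the $L^1$ distance to some bounded function. We must instead show that a particular estimator gets signs wrong along its whole regularization path.

For the upper bound we need a Chow-type stability estimate on lattices. The modulus $\exp(-c\log^{1/3}(1/\Delta))$ proved by De et al. on the cube is too weak for our purpose. We prove the required estimate as a tool in Appendix B, without claiming priority for its Rademacher case.

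### 1.5 Notation

Let $\psi(t)=2\rho'(t)-1=\tanh(t/2)$ and $L(\theta)=\mathbb EL_n(\theta)$. The matrix with rows $z_i$ is $Z$. Vectors in $\mathbb R^m$ are regarded as vectors in $\mathbb R^p$ by appending zeros. A *lattice law* is a rescaling of a law on $\mathbb Z$. The positive constants $c,C$ may vary between occurrences and never depend on $n$, $p$ or $\lambda$.

## 2 Main results

### 2.1 Single imputation can be no better than guessing

**Theorem 1.** *Fix $\eta\in(0,1/2]$ and $\epsilon\in(0,1)$. There are a symmetric four-point law $P$, an integer $m$, a vector $\theta_0\in\mathbb R^m$ and a number $\delta_0$ such that the following hold whenever $p\ge m$ and $n\ge\delta_0p$.*

*(a) The oracle error satisfies $\operatorname{Err}_\star\le4\eta$.*

*(b) With probability at least $1-\epsilon$, logistic regression with single imputation satisfies*
$$\inf_{\lambda>0}\operatorname{Err}(\widehat\theta(\lambda))\ge\tfrac12-\epsilon.$$

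*(c) For the same $P$ and $\theta_0$ with no entries missing, there is a $\lambda>0$ such that $\operatorname{Err}(\widehat\theta(\lambda))\le\epsilon$ with probability at least $1-\epsilon$.*

Part (b) covers every data-dependent choice of $\lambda$. It applies both in the proportional regime and when $p$ is fixed and $n\to\infty$.

### 2.2 The worst-case error for a fixed covariate law

The law in Theorem 1 depends on $\eta$. We now fix the law and ask how quickly the damage disappears as $\eta\to0$.

Call a loss $\ell:\mathbb R\to[0,\infty)$ *admissible* if it is convex and nonincreasing, its derivative is bounded and Lipschitz, and $\ell'(0)<0$. The logistic loss and the Huberized hinge loss are admissible.

**Theorem 2.** *Suppose that $P$ has a nonzero atom and $\ell$ is admissible. There are $C,\eta_0>0$, depending only on $(P,\ell)$, with the following property. For each $\eta\in(0,\eta_0]$ there is $\theta_0\in\mathbb R^m$ with*
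$$m\le\frac{C\log(1/\eta)}{\log\log(1/\eta)},\qquad\|\theta_0\|_2\le\eta^{-C},$$
*such that, under either imputation method, as $n\to\infty$ with $m\le p\le n$,*
$$\mathbb P\Big\{\inf_{\lambda>0}\mathcal E(\widehat\theta(\lambda))\ge\eta^{C/\log\log(1/\eta)}\Big\}\to1.$$
*If $P$ is the Rademacher law, this $\theta_0$ has $\operatorname{Err}_\star\le\eta\log(1/\eta)$.*

For Rademacher covariates, the test error is therefore not bounded by any fixed power of the oracle error. The next theorem shows that this unusual rate is the true one.

**Theorem 3.** *Use the logistic loss and either imputation method, and put $t=\eta+\lambda+p/n$. There are $c,C,t_0>0$, depending only on $P$, such that the following hold whenever $t\le t_0$.*

*(a) If $P$ is a lattice law, then $\ \sup_{\theta_0\in\mathbb R^p}\mathbb E\,\mathcal E(\widehat\theta(\lambda))\le t^{c/\log\log(1/t)}$.*

*(b) If $P$ has a bounded density, then $\ \sup_{\theta_0\in\mathbb R^p}\mathbb E\,\mathcal E(\widehat\theta(\lambda))\le Ct^{1/8}$.*

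Taking $\lambda=\eta$ and combining the two theorems gives the following.

**Corollary 1.** *Let $P$ be a lattice law, and use the logistic loss with either imputation method. Let $\eta$ be sufficiently small and let $n,p\to\infty$ with $n/p\to\delta\ge1/\eta$. For all large $n$,*
$$\eta^{C/\log\log(1/\eta)}\ \le\ \sup_{\theta_0}\ \mathbb E\inf_{\lambda>0}\mathcal E(\widehat\theta(\lambda))\ \le\ \eta^{c/\log\log(1/\eta)},$$
*where $c,C$ depend only on $P$.*

In this regime the benchmark (3) is $O(\sqrt\eta)$, and it vanishes as $\delta\to\infty$. The lower bound does not improve with $\delta$.

The gap is also not forced by computational constraints. In the Rademacher instance of Theorem 2, prior imputation produces uniform covariates on the cube. The algorithm of Chandrasekaran et al. (2025) then reaches error $\eta^{\Omega(1)}$, with time and sample size polynomial in $p$ and $1/\eta$.

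### 2.3 Dependence on the arithmetic of the covariates

For $\vartheta\in(1,2)$, let $P_\vartheta$ be uniform on $\{\pm1,\pm\vartheta\}$. These laws satisfy Assumption 1 with a common $K$. Corollary 1 applies whenever $\vartheta$ is rational.

**Proposition 1.** *Use an admissible loss and either imputation method. Say that the estimator fails at level $u$ if, for some $m$ and $\theta_0\in\mathbb R^m$,*
$$\mathbb P\Big\{\inf_{\lambda>0}\mathcal E(\widehat\theta(\lambda))\ge u\Big\}\to1\qquad\text{as }n\to\infty\text{ with }m\le p\le n.$$

*(a) There is $c>0$, depending only on $\ell$, such that for every $\eta\in(0,1/2]$ and $1<\vartheta\le1+c\eta$, the estimator fails at level $c$ under $P_\vartheta$, with $m=3$.*

*(b) Let $\omega(\eta)\to0$ as $\eta\to0$. For every $\vartheta$ in a dense $G_\delta$ subset of $(1,2)$, there are arbitrarily small $\eta$ at which the estimator fails at level $\omega(\eta)$ under $P_\vartheta$.*

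Thus no vanishing bound holds uniformly over laws with a given sub-Gaussian constant. Moreover, finite support cannot replace the lattice assumption in Theorem 3(a).

## 3 Proofs

For $p\le n$, we use the standard bounds $\mathbb E\|Z\|_{\rm op}\le C\sqrt n$ and $\mathbb P\{\|Z\|_{\rm op}>C\sqrt n\}\le2e^{-n}$, where $C=C(K)$ (Vershynin, 2018, Theorem 4.4.5). Theorems 1 and 3 also need the next lemma, which is proved in Appendix A.

**Lemma 1.** *For the logistic loss, let $U=\sup_\theta\|\nabla L_n(\theta)-\nabla L(\theta)\|_2$. If $p\le n$ and $\eta\in[0,1/2]$, then $\mathbb EU\le C(p/n)^{1/4}$ with $C=C(K)$.*

### 3.1 Proof of Theorem 1

In our construction, rare large entries determine the estimator, while typical small entries determine its test error. We choose a large $m\ge4$, then a small $\xi$, then a large $R$, and finally $\delta_0$.

**Step 1: Construction.** Put $\beta=\eta/(1300m^2)$. Let $s_j$ be independent uniform signs. Independently, declare each coordinate *large* with probability $\beta$. Set $x_j=s_j$ if $j$ is large and $x_j=\xi s_j$ otherwise. Let
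$$h=\Big(1,1,1,\frac1{2m},\dots,\frac1{2m}\Big)\in\mathbb R^m,\qquad\theta_0=Rh.$$

Write $\langle h,x\rangle=H_1+\xi H_0$, where $H_1$ sums $h_js_j$ over the large coordinates and $H_0$ sums it over the others. Then $2mH_1\in\mathbb Z$ and $|H_0|<4$. If $H_1=0$, an odd number of the first three coordinates are not large, and so $|H_0|>1/2$.

Consequently, for $\xi<1/(8m)$, the sign $y^\circ=\operatorname{sgn}\langle h,x\rangle$ is nonzero and does not depend on $\xi$. It equals $\operatorname{sgn}H_1$ when $H_1\ne0$, and $\operatorname{sgn}H_0$ otherwise. Given $\xi$, choose $R$ so that $\mathbb P(y\ne y^\circ)\le\xi$.

Let $\mathcal T$ be the event that none of the first $m$ coordinates is large. On $\mathcal T$ we have $y^\circ=\operatorname{sgn}(s_1+s_2+s_3)$. This also equals $\operatorname{sgn}\langle h,z\rangle$ if the first three coordinates are observed. Hence $\operatorname{Err}_\star\le3\eta+m\beta+\xi$, which proves (a) when $\xi\le\eta/2$.

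**Step 2: The limiting population problem.** For $j\le m$, put $z_j^\circ=s_j$ if $j$ is large and observed, and $z_j^\circ=0$ otherwise. Let $w_\lambda\in\mathbb R^m$ minimize
$$\mathbb E\rho(-y^\circ\langle z^\circ,w\rangle)+\tfrac\lambda2\|w\|_2^2.$$
By uniqueness and symmetry, $w_\lambda=(a,a,a,b,\dots,b)$. We claim that for all $\lambda>0$,
$$\frac c{1+\lambda}\le b\le C,\qquad 0<a\le2b.\tag{4}$$
Here and in Step 3, the constants depend only on $(m,\eta)$.

Put $\Lambda=\lambda/(\alpha\beta)$. By sign symmetry, the first-order conditions at $w=w_\lambda$ are
$$\Lambda w_j=\mathbb E\big[y^\circ\rho'(-y^\circ\langle z^\circ,w\rangle)\mid z_j^\circ=1\big].\tag{5}$$
With conditional probability at least $1-m\beta$, no other coordinate is large, and the integrand is then $\rho'(-w_j)$. Therefore
$$|\Lambda w_j-\rho'(-w_j)|\le2m\beta\le\tfrac18.\tag{6}$$
This forces $w_j>0$. Using $\rho'(-w_j)\ge1/2-w_j/4$, we get $w_j\ge3/(8\Lambda+2)$.

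For the upper bound on $b$, consider the event that only coordinates $1$ and $4$ are large, with $s_1=-1$ missing and $s_4=1$ observed. It has positive probability, and the loss on it is at least $b$. The minimal objective is at most $\log2$, so $b\le C$.

Suppose now that $a>2b$. By (6),
$$2\rho'(-b)-4m\beta\le2\Lambda b<\Lambda a\le\rho'(-b)+2m\beta.$$
Thus $e^{-b}\le2\rho'(-b)<12m\beta$. We split the expectation in (5), for $j=1$, according to which other coordinates are large.

- *None is large.* The contribution is at most $e^{-a}\le144m^2\beta^2$.
- *At least two are large.* The contribution is at most $m^2\beta^2$.
- *Exactly one is large, and it either has index at least $4$ or has sign $+1$.* Then $y^\circ=1$, and the score $\langle z^\circ,w\rangle$ is at least $a-b>b$. The contribution is at most $m\beta e^{-b}\le12m^2\beta^2$.
- *Exactly one is large, with index $2$ or $3$ and sign $-1$.* Then $y^\circ$ is a uniform sign. If that coordinate is observed, the score is $0$ and the contribution vanishes. If it is missing, the score is $a$ and the conditional mean is $-\psi(a)/2\le-1/4$. The latter case has probability at least $\eta\beta/2$.

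Adding these terms gives $0<\Lambda a\le157m^2\beta^2-\eta\beta/8<0$. This contradiction proves (4).

**Step 3: Transfer to the estimator.** Let $F(\theta)=L(\theta)+\frac\lambda2\|\theta\|_2^2$ on $\mathbb R^p$. The last $p-m$ coordinates of $\nabla F(w_\lambda)$ vanish by independence. For the first $m$ coordinates, we use $|z_j-z_j^\circ|\le\xi$, the bound $\mathbb P(y\neq y^\circ)\le\xi$, and the boundedness of $w_\lambda$. This gives $\|\nabla F(w_\lambda)\|_2\le C\xi$. We also have $\|\nabla F(\widehat\theta(\lambda))\|_2\le U$.

For a unit vector $u$, we have $\mathbb E\langle z,u\rangle^2\ge\alpha\beta$ and $\mathbb E\langle z,u\rangle^4\le3$. The Cauchy–Schwarz and Chebyshev inequalities give, for any $T>0$,
$$\langle u,\nabla^2L(\theta)u\rangle\ge\rho''(T)\big(\alpha\beta-\sqrt3\,\|\theta\|_2/T\big).\tag{7}$$
Hence $F$ is $(c+\lambda)$-strongly convex on the unit ball around $w_\lambda$. Since $F$ is convex everywhere,
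$$\min\{1,\|\widehat\theta(\lambda)-w_\lambda\|_2\}\le\frac{U+C\xi}{c+\lambda}.$$
Take $\xi$ small and $\delta_0$ large. By (4), Lemma 1 and Markov's inequality, with probability at least $1-\epsilon$,
$$\|\widehat\theta(\lambda)-w_\lambda\|_2\le b/2\qquad\text{for all }\lambda>0.\tag{8}$$

**Step 4: The test error.** Assume (8), and condition the test point on $\mathcal T$. Write $\langle z,\widehat\theta(\lambda)\rangle=S_1+S_2$, where $S_1$ comes from the first three coordinates. Then $|S_1|\le8b\xi$, and $S_2$ is independent of the uniform sign $y^\circ$.

Given the missingness pattern, $S_2$ contains $J\sim\operatorname{Bin}(m-3,\alpha)$ independent signs with coefficients at least $b\xi/2$. The Littlewood–Offord inequality (Erdős, 1945) bounds the probability that such a sum lies in a given interval of length $16b\xi$ by $C(1+J)^{-1/2}$. Therefore, with an absolute constant $C$,
$$\mathbb E[y^\circ\operatorname{sgn}(S_1+S_2)\mid\mathcal T]\le2\,\mathbb P(|S_2|\le8b\xi\mid\mathcal T)\le C/\sqrt m.$$
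It follows that $\operatorname{Err}(\widehat\theta(\lambda))\ge1/2-C/\sqrt m-m\beta-\xi$. This proves (b).

For (c), complete data give $\nabla L(\theta_0)=0$. Apply the argument of Step 3 around $\theta_0$, using (7) with $\alpha=1$. It shows that $\|\widehat\theta(\lambda)-\theta_0\|_2\to0$ in probability as $\lambda$ and $p/n$ tend to zero. Since $|\langle x,\theta_0\rangle|$ is bounded away from zero, the test error tends to $\mathbb P(y\neq y^\circ)\le\xi$. Take $\xi\le\epsilon/2$ and enlarge $\delta_0$. ∎

### 3.2 Proofs of Theorem 2 and Proposition 1

We first isolate the property that drives the example of Section 1.2.

**Definition 1 (Rigidity).** Let $h\in\mathbb R^m$. Let $\mathcal S\subset\mathbb R^m$ be a finite set of points, each with $P^{\otimes m}$-mass at least $q$ and with $\langle h,s\rangle\ne0$. We call $h$ *$(q,\gamma)$-rigid* if $\mathcal S$ can be chosen so that the following hold.

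(i) The set $\mathcal S$ contains $s^+,s^-\in\{\pm1\}^m$ that agree in their first $m-1$ coordinates and satisfy $s_m^\pm=\pm1$ and $\langle h,s^+\rangle>0>\langle h,s^-\rangle$.

(ii) Every $w\in\mathbb R^m$ with $\langle w,s\rangle\langle h,s\rangle>0$ for all $s\in\mathcal S$ satisfies $w_m\le\gamma\|w\|_\infty$.

**Lemma 2.** *Use an admissible loss and either imputation method. There is $c=c(K,\ell)>0$ with the following property. Suppose that $h$ is $(q,\gamma)$-rigid and*
$$\gamma\le c\,\eta q_0^2,\qquad\text{where }q_0=2^{-m}q.$$
*Let $\theta_0=Rh$ with $R\min_{s\in\mathcal S}|\langle h,s\rangle|\ge2$. Then $\mathbb P\{\inf_{\lambda>0}\mathcal E(\widehat\theta(\lambda))\ge cq_0\}\to1$ as $n\to\infty$ with $m\le p\le n$.*

We apply the lemma first and prove it in Section 3.2.3.

#### 3.2.1 Proof of Theorem 2

Rescale so that $P$ has an atom at $1$, of mass $\beta$.

Håstad (1994) proved that, for an absolute $c>0$ and all large $k$, some threshold function of $k$ Boolean variables has a weight of modulus at least $k^{ck}$ in every integer representation. His statement is for powers of two, and dummy variables give the other values of $k$. Every threshold function has an integer representation with weights at most $k^{O(k)}$ (Muroga et al., 1961).

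Take such a function of $k-1$ variables. Remove ties by doubling the weights and shifting the threshold by one, and treat the threshold as the weight of one more variable. This gives $g\in\mathbb Z^k$ with $\|g\|_\infty\le k^{Ck}$ and $\langle g,s\rangle\ne0$ on $\{\pm1\}^k$. Moreover, for an absolute $c_0>0$ and every real vector $w'$,
$$\operatorname{sgn}\langle g,s\rangle\cdot\langle w',s\rangle\ge1\ \text{ for all }s\in\{\pm1\}^k\quad\Longrightarrow\quad\|w'\|_\infty\ge k^{c_0k}.\tag{9}$$
Indeed, rounding $kw'$ to the nearest integer vector preserves all of these signs.

Let $g_0=\min_s|\langle g,s\rangle|\ge1$, and choose $s^*$ with $\langle g,s^*\rangle=g_0$. Set
$$m=k+3,\qquad h=(2g,\ 2g_0-1,\ 2g_0-1,\ 2g_0-1),\qquad\mathcal S=\{\pm1\}^m.$$
Every $\langle h,s\rangle$ with $s\in\mathcal S$ is an odd integer. The points $s^\pm=(s^*,-1,-1,\pm1)$ give the values $1$ and $3-4g_0<0$, which verifies (i).

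For (ii), suppose that $w=(w',t_1,t_2,t_3)$ has the same signs as $h$ on $\mathcal S$. Comparing $s^+$ with $s^-$ gives $t_3>0$, and likewise $t_1,t_2>0$. If $\langle g,s\rangle>0$, append to $s$ any of the three sign vectors with sum $-1$. Each resulting point has positive inner product with $h$. Averaging the three inequalities for $w$ gives
$$\langle w',s\rangle>(t_1+t_2+t_3)/3>t_3/3.$$
By (9), $t_3\le3k^{-c_0k}\|w\|_\infty$. Thus $h$ is $(\beta^m,3k^{-c_0k})$-rigid.

Now choose
$$k=\Big\lceil\frac{2\log(1/\eta)}{c_0\log\log(1/\eta)}\Big\rceil,\qquad R=\log(1/\eta).$$
Then $\gamma=3k^{-c_0k}=\eta^{2-o(1)}$, whereas $q_0=(\beta/2)^m\ge\eta^{C/\log\log(1/\eta)}$. Lemma 2 applies for small $\eta$ and gives the lower bound. We also have $\|Rh\|_2\le\eta^{-C}$.

For Rademacher covariates, the rule $\operatorname{sgn}\langle z,h\rangle$ errs with probability at most $m\eta+e^{-R}$. This is at most $\eta\log(1/\eta)$ for small $\eta$. ∎

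#### 3.2.2 Proof of Proposition 1

Let $a,b$ be positive integers such that $a+b$ is even and $\xi=b\vartheta-a\in(0,1)$. Put $m=a+b+1$ and $h=(1,\dots,1,\xi/2)$. Let $\mathcal S$ consist of two kinds of points:

- the points $s^\pm$, obtained by appending $\pm1$ to a fixed sign vector with sum zero;
- every arrangement of $b$ entries $\vartheta$ and $a$ entries $-1$, followed by a final entry $-1$.

Points of the second kind have $\langle h,s\rangle=\xi/2>0$. If $\langle w,s\rangle>0$ for all of them, averaging gives
$$w_m<\frac\xi{a+b}\sum_{j<m}w_j\le\xi\|w\|_\infty.$$
Hence $h$ is $(4^{-m},\xi)$-rigid. By Lemma 2, the estimator fails at level $c8^{-m}$ whenever
$$0<b\vartheta-a\le c\,64^{-m}\eta.\tag{10}$$
Part (a) is the case $a=b=1$.

For (b), fix $N\ge2$. For each pair of even integers with $1<a/b<2$, choose $\eta<1/N$ such that $\omega(\eta)\le c8^{-m}$. Condition (10) then holds on an open interval of values of $\vartheta$ with left endpoint $a/b$. The union of these intervals is open and dense in $(1,2)$. Intersect over $N$ and apply Baire's theorem. ∎

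#### 3.2.3 Proof of Lemma 2

All constants depend only on $(K,\ell)$. We work on events that have probability tending to one and do not depend on $\lambda$. The first such event is $\|Z\|_{\rm op}\le C\sqrt n$.

Fix $\lambda$, and write $\widehat\theta(\lambda)=(w,v)\in\mathbb R^m\times\mathbb R^{p-m}$ and $W=\|w\|_\infty$. Let $N=\langle z,(0,v)\rangle$ for a test point and $N_i=\langle z_i,(0,v)\rangle$ for a training point.

**Step 1: Accuracy forces a small coordinate.** The variable $N$ is symmetric and independent of the first $m$ test coordinates. By the Paley–Zygmund inequality, $\mathbb P(N\ge c_1\|v\|_2)\ge c_1$ for some $c_1>0$.

For each $s\in\mathcal S$, with probability at least $q_0$ the first $m$ test coordinates are observed and equal $s$. On this event $\mu=\psi(R\langle h,s\rangle)$, so $|\mu|\ge3/4$. If
$$\operatorname{sgn}\langle h,s\rangle\cdot\langle w,s\rangle\le c_1\|v\|_2$$
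for some $s\in\mathcal S$, then (2) gives $\mathcal E(\widehat\theta(\lambda))\ge c_1q_0/4$, as required.

Suppose instead that the reverse inequality holds for every $s\in\mathcal S$. We will derive a contradiction. Rigidity and the identity $\langle w,s^+\rangle-\langle w,s^-\rangle=2w_m$ yield
$$0<w_m\le\gamma W,\qquad0<\langle w,s^+\rangle\le2\gamma W,\qquad\|v\|_2\le C\gamma W.\tag{11}$$
In particular, $\frac1n\sum_i|N_i|\le C\gamma W$.

**Step 2: Missingness bounds the large coordinates.** For $j\le m$, let $I_j$ be the set of samples $i$ such that:

- the first $m$ coordinates of $x_i$ equal $s^+$, and $y_i=1$;
- $j$ is the only missing coordinate among these, and $z_{ij}s_j^+\le0$.

The sets $I_j$ are disjoint. Under either imputation method, a sample belongs to $I_j$ with probability at least $\eta q_0/4$. We may therefore assume that $|I_j|\ge n\eta q_0/8$ for all $j$.

If $w_js_j^+>0$ and $i\in I_j$, then (11) gives
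$$-y_i\langle z_i,\widehat\theta(\lambda)\rangle\ge w_js_j^+-2\gamma W-|N_i|.$$
Since $\langle w,s^+\rangle>0$, we have $\sum_j(w_js_j^+)_+\ge W/2$. Convexity and nonnegativity give $\ell(t)\ge|\ell'(0)|(-t)_+$. Comparing the objective (1) with its value at zero, we obtain
$$\ell(0)\ge L_n(\widehat\theta(\lambda))\ge|\ell'(0)|\Big(\frac{\eta q_0}{16}-C\gamma\Big)W.$$
If the constant $c$ in the lemma is small enough, it follows that
$$W\le\frac C{\eta q_0}.\tag{12}$$

**Step 3: Stationarity forbids the small coordinate.** The first-order condition is
$$\lambda\widehat\theta(\lambda)=-\frac1n\sum_i\ell'\big(y_i\langle z_i,\widehat\theta(\lambda)\rangle\big)y_iz_i.$$
Since $\ell'$ is bounded, $\lambda W\le C$. By (11), $\lambda w_m\le C\gamma$.

In the $m$th coordinate of this condition, replace each score by $t_i=\sum_{j<m}w_jz_{ij}$. By (11), the Lipschitz property of $\ell'$ and the Cauchy–Schwarz inequality, the average changes by at most $C\gamma W$.

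Next apply the uniform law of large numbers over the fixed compact subset of $\mathbb R^m$ defined by (12). With $t=\sum_{j<m}w_jz_j$, we get
$$\mathbb E[-\ell'(yt)yz_m]\le C\gamma(1+W)+o_{\mathbb P}(1),\tag{13}$$
where the last term does not depend on $\lambda$.

Write $-\ell'(yt)y=A(t)y+B(t)$, where
$$A(t)=-\tfrac12\big(\ell'(t)+\ell'(-t)\big)\ge\tfrac12|\ell'(0)|.$$
The term $B(t)$ contributes nothing to (13), because $z_m$ is centered and independent of $t$. The left side of (13) thus equals $\alpha\mathbb E[A(t)x_m\psi(R\langle h,x\rangle)]$.

Pair each $x$ having $x_m>0$ with its reflection in coordinate $m$. Since $h_m>0$, every pair contributes a nonnegative amount. The pair $s^\pm$ contributes at least $c_2q$ for some $c_2>0$. By (12) and (13),
$$c_2q\le\frac{C\gamma}{\eta q_0}+o_{\mathbb P}(1).$$
When $\gamma\le c\eta q_0^2$ with $c$ small, this fails with probability tending to one. ∎

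### 3.3 Proof of Theorem 3

We need two lemmas. The first says that imputation rarely changes a linear classification, whatever the coefficients. It is proved in Appendix A.

**Lemma 3.** *For either imputation method, every $\theta$ and every nondecreasing $f:\mathbb R\to[-1,1]$,*
$$\mathbb E|f(\langle z,\theta\rangle)-f(\langle x,\theta\rangle)|\le C\sqrt\eta.$$

The second is the stability estimate mentioned in Section 1.4. It is proved in Appendix B.

**Lemma 4.** *Let $v\in\mathbb R^p$, and let $\phi:\mathbb R^p\to[0,1]$ vanish outside $\{x:\langle v,x\rangle>0\}$. Suppose that $\|\mathbb E[\phi(x)x]\|_2\le\Delta$. The following hold with constants depending only on $P$.*

*(a) If $P$ is a lattice law and $0<\Delta\le\Delta_0$, then $\mathbb E\phi(x)\le\Delta^{c/\log\log(1/\Delta)}$.*

*(b) If $P$ has a bounded density, then $\mathbb E\phi(x)\le C\sqrt\Delta$.*

Fix $\theta$, and define
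$$f_0(x)=\psi(\langle x,\theta_0\rangle),\qquad f(x)=\psi(\langle x,\theta\rangle),\qquad\phi=\tfrac12(f_0-f)_+.$$
The function $\phi$ vanishes unless $\langle\theta_0-\theta,x\rangle>0$. Since $f_0-f$ is odd,
$$\mathbb E|f_0-f|=4\mathbb E\phi,\qquad\mathbb E[(f_0-f)x]=4\mathbb E[\phi x].$$

Jensen's inequality gives $\mathbb E|\mu|\le\mathbb E|f_0|$. Applying Lemma 3 to the sign function, we obtain
$$\mathcal E(\theta)\le\tfrac12\mathbb E\big[|f_0|-f_0\operatorname{sgn}f\big]+C\sqrt\eta\le4\mathbb E\phi+C\sqrt\eta.\tag{14}$$

Both imputation methods satisfy $\mathbb E[z\mid x,y]=\alpha x$. Hence
$$-2\nabla L(\theta)=\mathbb E\big[z\big(y-\psi(\langle z,\theta\rangle)\big)\big]=4\alpha\,\mathbb E[\phi x]+\mathbb E\big[z\big(f(x)-\psi(\langle z,\theta\rangle)\big)\big].$$
By Lemma 3 and the Cauchy–Schwarz inequality in each direction, the last term has norm at most $C\eta^{1/4}$.

Now condition on the training data and take $\theta=\widehat\theta(\lambda)$. Since $\frac\lambda2\|\theta\|_2^2\le\log2$, stationarity gives $\|\nabla L(\theta)\|_2\le U+\sqrt{2\lambda}$. Thus
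$$\|\mathbb E[\phi x]\|_2\le\Delta_n:=C\big(U+\sqrt\lambda+\eta^{1/4}\big).$$
By Lemma 1, $\mathbb E\Delta_n\le Ct^{1/4}$.

Part (b) follows from (14), Lemma 4(b) and Jensen's inequality. For (a), Markov's inequality gives $\Delta_n\le t^{1/8}$ outside an event of probability $Ct^{1/8}$. Lemma 4(a) and (14) then bound the expected excess error by $4t^{c/\log\log(1/t)}+Ct^{1/8}$. Decreasing $c$ and $t_0$ completes the proof. ∎

## 4 Discussion

The near-optimality of regularized single imputation does not extend to arbitrary coefficients, even with i.i.d. symmetric covariates and very few missing entries. Incomplete samples penalize large coefficients, and this limits the ratios between coordinates that the estimator can express. Discrete covariates can require extreme ratios.

A strong signal is necessary for this effect at the population level. For the logistic loss, $L(\theta_0)$ exceeds the conditional entropy of $y$ given $x$ by at most $C\sqrt\eta\|\theta_0\|_2$. By Pinsker's inequality, every $\theta$ with $L(\theta)\le L(\theta_0)$ then satisfies $\mathcal E(\theta)\le C\eta^{1/4}\|\theta_0\|_2^{1/2}$. The signal in Theorem 2 therefore has to be polynomially large in $1/\eta$.

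Several questions remain. We have not matched the constants in the exponents of Corollary 1, and we do not know the rate for a specific irrational law such as $P_{\sqrt2}$. Our lower bounds concern the ridge penalty and a fixed smooth loss. They do not cover multiple imputation that uses the labels, and the instances constructed here are natural tests for that method.

## Appendix A. Auxiliary proofs for the imputed loss

### A.1 Proof of Lemma 1

Put $\tilde z=yz$. The negative gradient of the loss is $\tilde z\,\rho'(-\langle\tilde z,\theta\rangle)$. The scalar factor equals $\int_0^1\mathbf 1\{\rho'(-\langle\tilde z,\theta\rangle)>s\}\,ds$, which is an average of indicators of affine halfspaces $H$.

Let $\mathcal N$ be a $1/2$-net of the unit sphere with $|\mathcal N|\le5^p$. Then
$$U\le2\sup_H\max_{u\in\mathcal N}\Big\{\frac1n\sum_i\langle u,\tilde z_i\rangle\mathbf 1_H(\tilde z_i)-\mathbb E\big[\langle u,\tilde z\rangle\mathbf 1_H(\tilde z)\big]\Big\}.$$
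Symmetrize and condition on the data. By the Sauer–Shelah lemma, there are at most $5^p(Cn/p)^{p+1}$ distinct vectors $(\langle u,\tilde z_i\rangle\mathbf 1_H(\tilde z_i))_{i\le n}$. Each has norm at most $\|Z\|_{\rm op}$. The maximal inequality for sub-Gaussian variables gives
$$\mathbb EU\le\frac Cn\,\mathbb E\|Z\|_{\rm op}\sqrt{p\log(Cn/p)}\le C(p/n)^{1/4}.\qquad∎$$

### A.2 Proof of Lemma 3

By integrating over the level sets of $f$, it suffices to show that $\mathbb P\{\mathbf 1_H(x)\ne\mathbf 1_H(z)\}\le C\sqrt\eta$ for every affine halfspace $H$.

We use the theorem of Peres (2004): if each coordinate of a uniform sign vector is flipped independently with probability $\varepsilon\le1/2$, then any threshold function changes value with probability at most $C\sqrt\varepsilon$.

Consider single imputation. Let $x'$ be obtained from $x$ by resampling the signs of the missing coordinates. Conditioning on the magnitudes $|x_j|$ and applying Peres's theorem gives $\mathbb P\{\mathbf 1_H(x)\ne\mathbf 1_H(x')\}\le C\sqrt\eta$.

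Now condition also on $x^{\rm obs}$. Then $x=z+V$ and $x'=z+V'$, where $V,V'$ are i.i.d. and symmetric. Both $H$ and its complement are convex, so $z+V$ and $z-V$ cannot both lie on the opposite side from $z$. The conditional probability $q$ that $\mathbf 1_H(x)\ne\mathbf 1_H(z)$ is therefore at most $1/2$. The conditional probability that $\mathbf 1_H(x)\ne\mathbf 1_H(x')$ is $2q(1-q)\ge q$. This proves the claim for single imputation.

The prior-imputed and single-imputed vectors have the same joint law as $x$ and the single-imputed vector. The triangle inequality gives the claim for prior imputation. ∎

## Appendix B. Stability of first moments: Proof of Lemma 4

We may assume that $\mathbb E\phi>0$, so that $v\ne0$.

### B.1 Proof of part (a)

Rescale so that $P$ is supported on $\mathbb Z$. We show that, for all sufficiently large $r$,
$$\mathbb E\phi\ge2^{1-r}\quad\Longrightarrow\quad\|\mathbb E[\phi x]\|_2\ge r^{-Cr}.\tag{15}$$
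Part (a) follows by taking $r=\log(1/\Delta)/(2C\log\log(1/\Delta))$.

The plan is to replace $v$ by a vector of norm $r^{O(r)}$ that preserves its small inner products. Steps 1 and 2 use standard devices of Littlewood–Offord theory (Rudelson and Vershynin, 2008; Tao and Vu, 2009). The passage to a vertex in Step 4 follows the classical method for bounding threshold weights (Muroga et al., 1961; Diakonikolas and Servedio, 2013).

Scale $v$ so that $1$ is a median of $\langle v,x\rangle$ under the probability measure proportional to $\phi\,dP^{\otimes p}$. Then
$$\mathbb P(|\langle v,x\rangle|\le1)\ge2^{-r},\qquad\mathbb E\big[\phi\,\mathbf 1\{\langle v,x\rangle\ge1\}\big]\ge2^{-r}.\tag{16}$$

Let $a\ge1$ be an atom of $P$, with mass $\beta$, and put $D(u)=\operatorname{dist}(u,\mathbb Z^p)$. The bound $|\mathbb Ee^{itx_1}|\le1-2\beta(1-|\cos at|)$ gives
$$|\mathbb Ee^{i\langle u,x\rangle}|\le\exp\{-cD(au/\pi)^2\}.\tag{17}$$

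**Step 1: Rounding.** For $G\sim\mathsf N(0,1)$, (16) and (17) imply
$$2^{-r-1}\le\mathbb Ee^{-\langle v,x\rangle^2/2}\le\mathbb E\exp\{-cD(aGv/\pi)^2\}.$$
For large $r$, we have $\mathbb P(a|G|/\pi\notin[4^{-r},r])\le2^{-r-2}$. Hence there is $s\in[4^{-r},r]$ such that
$$sv=k+e,\qquad k\in\mathbb Z^p,\qquad\|e\|_2\le C\sqrt r.$$
Sub-Gaussianity gives $\mathbb P(|\langle e,x\rangle|>r^2)\le2e^{-cr^3}$. With $T=2r^2$, it follows that
$$\mathbb P(|\langle k,x\rangle|\le T)\ge2^{-r-1}.\tag{18}$$
In particular, the integer $\langle k,x\rangle$ takes some value with probability at least $4^{-r}$.

If $k=0$, then $\|v\|_2\le C4^r\sqrt r$, and (15) follows directly from (16). Assume from now on that $k\ne0$.

**Step 2: Reducing the dimension.** Choose a maximal set $S\subset\{1,\dots,p\}$ such that $(k_j)_{j\in S}$ satisfies no nontrivial linear relation with coefficients in $\{0,\pm1\}$. Put $d=|S|\ge1$.

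Condition on everything except the signs of those $x_j$ with $j\in S$ and $|x_j|=a$. There are $J\sim\operatorname{Bin}(d,2\beta)$ such signs, and different choices of them give different values of $\langle k,x\rangle$. Therefore
$$4^{-r}\le\mathbb E2^{-J}=(1-\beta)^d,$$
so $d\le Cr$.

By maximality, $k=Ak_S$ for a matrix $A\in\{0,\pm1\}^{p\times d}$ whose rows in $S$ form the identity. Define
$$\Sigma=A^\top A\succeq I,\qquad\mathcal K=\{\zeta\in\mathbb R^d:\|\Sigma^{-1/2}\zeta\|_\infty\le r^2\}.$$
The set $\mathcal K$ contains the standard basis vectors. The columns of $A\Sigma^{-1/2}$ are orthonormal, so $\mathbb P(A^\top x\notin\mathcal K)\le2de^{-cr^4}$.

**Step 3: Bounding point masses.** We claim that
$$\max_{\zeta\in\mathbb Z^d}\mathbb P(A^\top x=\zeta)\le\frac{(Cd)^d}{\sqrt{\det\Sigma}}.\tag{19}$$
By Fourier inversion, (17) and periodicity, the left side is at most
$$\int_{[0,1]^d}e^{-cD(2aAt)^2}dt=\int_{[0,1]^d}e^{-cD(At)^2}dt.$$

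Divide $[0,1]^d$ into $(2d)^d$ cubes of side $1/(2d)$. In each closed cube $Q$, let $t_Q$ minimize $D(At)$. For $t\in Q$, every coordinate of $A(t-t_Q)$ has modulus at most $1/2$. Hence
$$\|A(t-t_Q)\|_2=D(A(t-t_Q))\le D(At)+D(At_Q)\le2D(At).$$
The integral over $Q$ is thus at most $\int_{\mathbb R^d}e^{-c\|At\|_2^2/4}dt\le C^d/\sqrt{\det\Sigma}$. Summing over the cubes proves (19).

**Step 4: Shortening the vector.** Consider the polyhedron of vectors $w\in\mathbb R^d$ that satisfy, for all $\zeta\in\mathcal K\cap\mathbb Z^d$,
$$\langle w,\zeta\rangle=\langle k_S,\zeta\rangle\ \text{ if }|\langle k_S,\zeta\rangle|\le T,\qquad\langle w,\zeta\rangle\ge T\ \text{ if }\langle k_S,\zeta\rangle>T.\tag{20}$$
It contains $k_S$, and its constraint normals span $\mathbb R^d$. It therefore has a vertex, which we call $w$. At a vertex, $d$ linearly independent constraints are active. Consequently the symmetric set
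$$\mathcal Z=\{\zeta\in\mathcal K\cap\mathbb Z^d:|\langle w,\zeta\rangle|\le T\}$$
spans $\mathbb R^d$, and $|\mathcal Z|\ge2d+1$.

By (18) and (20), $\mathbb P(A^\top x\in\mathcal Z)\ge2^{-r-2}$. Combining this with (19) gives
$$|\mathcal Z|\ge2^{-r-2}(Cd)^{-d}\sqrt{\det\Sigma}.$$

Blichfeldt's inequality (1921) states that $M$ points of $\mathbb Z^d$ not contained in an affine hyperplane have a convex hull of volume at least $(M-d)/d!$. The convex hull of $\mathcal Z$ lies in $\mathcal K\cap\{|\langle w,\cdot\rangle|\le T\}$. Change variables by $\Sigma^{1/2}$, and integrate first along a largest coordinate of $\Sigma^{1/2}w$. If $w\ne0$, this yields
$$\frac{|\mathcal Z|}{2\,d!}\le\operatorname{vol}(\operatorname{conv}\mathcal Z)\le\sqrt{\det\Sigma}\,(2r^2)^{d-1}\frac{2T\sqrt d}{\|Aw\|_2}.$$
The determinants in the last two displays cancel. Since $d\le Cr$, we conclude that $\|Aw\|_2\le r^{Cr}$. This bound is trivial if $w=0$.

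**Step 5: Conclusion.** Set $u=(Aw+e)/s$, so that $\|u\|_2\le r^{Cr}$. The event
$$\mathcal G=\{A^\top x\in\mathcal K,\ |\langle e,x\rangle|\le r^2\}$$
satisfies $\mathbb P(\mathcal G^c)\le e^{-cr^3}$.

Suppose that $\mathcal G$ holds and $\langle v,x\rangle>0$. Then $\langle k,x\rangle\ge-T$. If $\langle k,x\rangle\le T$, the equalities in (20) give $\langle u,x\rangle=\langle v,x\rangle$. Otherwise the inequalities in (20) give $\langle u,x\rangle\ge(T-r^2)/s\ge1$. In both cases, $\langle u,x\rangle\ge\min\{\langle v,x\rangle,1\}$.

By (16) and the Cauchy–Schwarz inequality, for large $r$,
$$\langle u,\mathbb E[\phi x]\rangle\ge2^{-r}-\mathbb P(\mathcal G^c)-C\|u\|_2\sqrt{\mathbb P(\mathcal G^c)}\ge2^{-r-1}.$$
Dividing by $\|u\|_2$ proves (15). ∎

### B.2 Proof of part (b)

Let the density of $P$ be bounded by $B$, and normalize $\|v\|_2=1$. Then $\langle v,x\rangle$ has density at most $\sqrt2B$ (Rudelson and Vershynin, 2015, Theorem 1.2).

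Put $\varepsilon=\mathbb E\phi$. The slab $0<\langle v,x\rangle\le\varepsilon/(3B)$ has probability at most $\varepsilon/2$. Therefore
$$\Delta\ge\mathbb E[\phi\langle v,x\rangle]\ge\frac{\varepsilon^2}{6B}.\qquad∎$$
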